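\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\def\tr{\mathrm{tr}}
\def\var{\mathrm{var}}
\def\diag{\mathrm{diag}}
\def\id{\mathrm{id}}
\def\I{\mathbf{I}}
\def\FI{\mathcal{I}}
\def\cp{\stackrel{p}{\to}}
\def\cd{\stackrel{d}{\to}}

\begin{document}
\begin{frontmatter}
\title{Optimal Power of High Dimensional Location Tests in Non-Gaussian Factor Models with Unknown Orientation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We find the asymptotic maximin power, among all tests, for the location parameter of the high dimensional model $X=\theta+R\Gamma Z$. The factors in $Z$ are i.i.d.\ with a smooth symmetric density, $R$ is a random scale with $E(R^2+R^{-2})<\infty$, and $\Gamma$ is known only up to rotation. Put $\Sigma=\Gamma\Gamma^T$. If $n\lambda_{\max}^2(\Sigma)=o(\tr\Sigma^2)$, the best efficiency relative to the high dimensional $t$-test is $E(R^2)E(R^{-2})$, whatever the factor density. In particular, the $t$-test is asymptotically maximin when $R$ is constant. The same value holds for $n/p$ below an explicit positive constant, provided the factors have four moments and $\Gamma$ is square and well conditioned with orthogonal columns. In contrast, for constant $R$, four moments and well conditioned square $\Gamma$, the best efficiency is the Fisher information of the factors when $n/p\to\infty$.
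\end{abstract}
\end{frontmatter}

\section{Introduction}
Sign and rank tests are used because the $t$-test wastes information when the data are not normal. In one dimension the loss is known exactly. For a symmetric density with unit variance and Fisher information $\FI$, the best test has asymptotic relative efficiency (ARE) $\FI$ with respect to the $t$-test, and $\FI>1$ unless the density is normal. This article asks for the corresponding bound when the dimension $p$ grows with the sample size $n$.

The high dimensional $t$-test (CQ) of Bai and Saranadasa (1996) and Chen and Qin (2010) was developed for the factor model $X=\theta+\Gamma Z$. Its nonparametric competitors include the spatial sign test (SS) of Wang, Peng and Li (2015) and the spatial signed rank test (SR) of Chakraborty and Chaudhuri (2017) and Feng (2018). For elliptical data, Feng (2018) ranked SS first, SR second and CQ last, and he also compared them by simulation in heavy tailed factor models. Chakraborty and Chaudhuri (2017) showed that the three tests have the same limiting power when the coordinates are weakly dependent, and that SS and SR gain when a random scale multiplies the whole observation. Among weighted sign tests for elliptical data, inverse norm weights are best (Feng, 2015; Feng, Liu and Ma, 2021).

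These are comparisons within particular families of tests. They leave open whether some other test could profit from heavy tailed factors, as the Wilcoxon test does when $p=1$. Sharp minimax bounds are classical for Gaussian noise (Ingster and Suslina, 2003), and Wang (2026) gives maximin results for Gaussian samples with unknown principal directions. Gaussian bounds cannot answer the question, because the normal law has the smallest Fisher information.

We obtain the maximin power at each given smooth symmetric factor density, when the orientation of the factors is unknown. Our main result (Theorem 2) says that, in high dimension, a common random scale can be fully exploited, while non-normality of the factors gives no gain at all, however large $\FI$ is. This holds for arbitrary loading matrices when $n\lambda_{\max}^2(\Sigma)=o(\tr\Sigma^2)$, with only two moments. With four moments and well conditioned square loadings having orthogonal columns, the gain remains exactly zero on an explicit interval of positive ratios $n/p$. Some restriction on $n/p$ is necessary: for constant scale, four moments and well conditioned square loadings, the classical efficiency $\FI$ returns when $n/p\to\infty$ (Theorem 3).

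The proof requires us to measure the information in the Gram matrix of a non-Gaussian sample. For log-concave entries, Bubeck and Ganguly (2018) showed that its off-diagonal part is close to Gaussian in total variation when $p\gg n^3$, up to logarithms. That is far from our range. In proportional dimension, Barbier et al.\ (2024) gave numerical and heuristic evidence for a universal phase in the related problem of matrix denoising. Auddy and Yuan (2023) showed that the sample complexity of estimating the loadings is linear in $p$, which suggests Theorem 3. Failure of consistent estimation does not imply Theorem 2, since even partial knowledge of the loadings could increase power. Our main device is to hide one factor inside the others without changing the Gram matrix.

\section{Factor model and weighted sign tests}
Let
\[
X_i=\theta+R_i\Gamma Z_i,\qquad i=1,\dots,n,
\]
where $\Gamma$ has $p$ rows and any finite number of columns, and let $\Sigma=\Gamma\Gamma^T$. The entries $Z_{ik}$ are i.i.d.\ with density $f$. The scales $R_i>0$ are i.i.d.\ and independent of the factors. The density $f$ and the law of $R$ are fixed, while $n,p\to\infty$. Constant $R$ gives the factor model, and normal $f$ gives the multivariate $t$ and other normal scale mixtures. We test $H_0:\theta=0$ against $H_1:\theta\ne0$, under the following standing conditions.
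\begin{enumerate}
\item[(C1)] $f$ is positive and symmetric with variance one, and $\rho=-f'/f$ has bounded continuous first and second derivatives. Also $E(R^2+R^{-2})<\infty$.
\item[(C2)] $\lambda_{\max}^2(\Sigma)=o(\tr\Sigma^2)$.
\end{enumerate}
(C1) covers the standardized logistic law, $t_\nu$ with $\nu>2$, and finite scale mixtures of normals. (C2) is equivalent to the usual condition $\tr\Sigma^4=o(\tr^2\Sigma^2)$. Write $\FI=\int\rho^2f$ and $m_4=\int x^4f$, and measure the signal by
\[
\tau_n(\theta)=\frac{n\|\theta\|^2}{\sqrt{2\tr\Sigma^2}}.
\]

For a bounded Lipschitz weight $w>0$ on $[0,\infty)$, let $\xi_i=w(\|X_i\|^2/\tr\Sigma)X_i$ and
\[
T_w=\frac{\sum_{i\ne j}\xi_i^T\xi_j}{n\sqrt{2\tr\Sigma^2}\;E\{R^2w(R^2)^2\}},\qquad
e(w)=\frac{\{Ew(R^2)\}^2}{E\{R^2w(R^2)^2\}}.
\]
The weight $w=1$ gives the CQ statistic $T_1$, with $e(1)=1/E(R^2)$. The weight $w_\epsilon(x)=1/\max(x,\epsilon)$ gives a truncated inverse norm sign statistic, with $e(w_\epsilon)\to E(R^{-2})$ as $\epsilon\to0$. The next result extends the power formula of Feng (2015) to non-normal factors.

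\begin{thm}
Assume (C1) and (C2). If $\tau_n(\theta)\to\tau<\infty$, then $T_w\cd N(e(w)\tau,1)$. If $\tau_n(\theta)\to\infty$, then $T_1\cp\infty$.
\end{thm}

\section{Power comparison}
Fix $\alpha\in(0,1)$ and $\tau>0$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Suppose the loading matrix is $O\Gamma$ for an unknown $p\times p$ orthogonal matrix $O$. The maximin power is
\[
\beta_n(\tau)=\sup_\psi\ \inf\{E_{\theta,O\Gamma}\psi:\ O\text{ orthogonal},\ \tau_n(\theta)\ge\tau\}.
\]
The supremum is over all tests with $E_{0,O\Gamma}\psi\le\alpha$ for every $O$. These tests may depend on $f$, $\Gamma$, $\tau$ and the law of $R$.

A test is called invariant if it is unchanged when the same orthogonal matrix is applied to all observations. CQ, SS, SR and $T_w$ are invariant. To describe typical shifts we use
\[
\pi_\tau=N\Big(0,\frac{\sqrt2\,\tau}{n\sqrt{\tr\Sigma^2}}\Sigma^2\Big),
\]
under which $\tau_n(\theta)\cp\tau$. When $\Sigma=\I_p$, the direction of $\theta$ is uniform. Consider two high dimensional regimes.
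\begin{enumerate}
\item[(C3)] $n\lambda_{\max}^2(\Sigma)=o(\tr\Sigma^2)$.
\item[(C4)] $m_4<\infty$, $\Gamma$ is square with orthogonal columns, $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$ for a constant $\kappa$, and
\[
\limsup\frac np<\frac1{1+\kappa^3\FI^2m_4}.
\]
\end{enumerate}
If $\Sigma$ has bounded condition number, (C3) says that $n/p\to0$. For logistic factors and orthogonal $\Gamma$, (C4) holds whenever $p\ge6.1n$.

\begin{thm}
Assume (C1), and either (C3) or (C4). Then
\[
\beta_n(\tau)\to\Phi\{-z_\alpha+\tau E(R^{-2})\}.
\]
Moreover, for any invariant tests $\psi_n$ with $\limsup E_{0,\Gamma}\psi_n\le\alpha$ and any $\epsilon>0$,
\[
\pi_\tau\big\{\theta:\ E_{\theta,\Gamma}\psi_n>\Phi\{-z_\alpha+\tau E(R^{-2})\}+\epsilon\big\}\to0.
\]
\end{thm}

As usual, the ARE is the ratio of the coefficients of $\tau$ in the limiting powers. Theorems 1 and 2 give
\[
{\rm ARE}(\text{maximin test},{\rm CQ})=E(R^2)E(R^{-2}),
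\]
which does not involve $f$. If $R$ is constant, CQ is asymptotically maximin among all tests, and no invariant test improves on it for a non-negligible set of shifts. The conclusion changes when $n/p$ is large.

\begin{thm}
Assume (C1), $R=1$ and $m_4<\infty$. Let $\Gamma$ be square with bounded condition number. If $p\to\infty$ and $n/p\to\infty$, then
\[
\beta_n(\tau)\to\Phi(-z_\alpha+\FI\tau).
\]
\end{thm}

Take $R=1$, $\Gamma$ orthogonal, and a non-normal $f$ satisfying (C1) with $m_4<\infty$. Theorem 3 and a diagonal argument give a finite $\gamma_1$ such that $\liminf\beta_n(\tau)>\Phi(-z_\alpha+\tau)$ whenever $\liminf n/p\ge\gamma_1$. Hence CQ is optimal for $n/p\to\gamma<1/(1+\FI^2m_4)$ and is not optimal for $\gamma\ge\gamma_1$. Table \ref{t1} evaluates the formulas for $t$ distributions.

\begin{table}[ht]
\centering
\caption{ARE of the maximin test with respect to CQ. A dash means that $m_4=\infty$, so (C4) and Theorem 3 do not apply.}\label{t1}
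\vspace{0.1cm}
\begin{tabular}{lccccc}\hline\hline
$\nu$&3&4&5&6&10\\\hline
Multivariate $t_\nu$, (C3) or (C4)&3.00&2.00&1.67&1.50&1.25\\
$t_\nu$ factors, (C3) or (C4)&1&1&1&1&1\\
$t_\nu$ factors, Theorem 3&--&--&1.25&1.17&1.06\\\hline
Bound on $n/p$ in (C4), $t_\nu$ factors, $\kappa=1$&--&--&0.066&0.109&0.182\\\hline\hline
\end{tabular}
\end{table}

\section{Discussion}
Under (C3) or (C4), any advantage of SS or SR over CQ at typical shifts is due to the common scale $R$. Scenarios IV and V of Feng (2018) have constant $R$, and they satisfy (C3) when $n/p\to0$. The advantages reported there therefore cannot persist in that limit for $\pi_\tau$-typical shifts. The unknown orientation matters: our bound does not apply to a test that is told the directions of the factors.

We have not located the exact ratio $n/p$ at which CQ ceases to be optimal. We also do not know whether orthogonality of the columns can be dropped from (C4). The test constructed for Theorem 3 uses $f$ and a nonconvex minimization, and we do not claim that it can be computed efficiently.

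\section{Appendix: Theorem Proofs}
We rescale so that $\tr\Sigma^2=1$ and put $\Omega=\Gamma^T\Gamma$. Then $\tr\Omega^2=1$ and $\|\Omega\|\to0$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Let $Z$ be the matrix with rows $Z_i^T$, and let
\[
G=Z\Omega Z^T.
\]
Scalar functions act entrywise, and their norms and inner products are those of $L^2(f)$. Integration by parts gives $\langle\rho,\id\rangle=1$ and $\int\rho'f=\FI$. Let $\mathcal C$ be the class of odd, smooth, compactly supported functions. The constants $C,c>0$ may change from line to line.

We use the following published results.
\begin{enumerate}
\item[(R1)] (de Jong, 1987.) Let $\varepsilon$ be a vector of independent random signs, and let $A$ be symmetric with zero diagonal. If $\|A\|\to0$ and $2\|A\|_F^2\to\sigma^2$, then $\varepsilon^TA\varepsilon\cd N(0,\sigma^2)$.
\item[(R2)] (Rudelson and Vershynin, 2015.) If a vector has independent coordinates with densities bounded by $K$, its orthogonal projection on any $j$-dimensional subspace has density bounded by $(CK)^j$, with $C$ universal.
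\item[(R3)] (Bai and Yin, 1993, and the Marchenko--Pastur law.) Let $Y$ be $n\times d$ with i.i.d.\ standardized entries having four moments, and let $n/d\to\gamma\in(0,1)$. The extreme eigenvalues of $YY^T/d$ tend to $(1\pm\sqrt\gamma)^2$, and $\tr(YY^T)^{-1}\to\gamma/(1-\gamma)$, in probability.
\item[(R4)] (Hall, 1984.) Let $H_{ij}=H_n(\xi_i,\xi_j)$ be a symmetric degenerate kernel of i.i.d.\ variables. If $EH_{12}^2\to1$, $EH_{12}^4=o(n)$ and $E(H_{12}H_{23}H_{34}H_{41})\to0$, then $\sum_{i\ne j}H_{ij}/(\sqrt2n)\cd N(0,1)$.
\end{enumerate}
We also use an elementary law of large numbers:
\begin{equation}\label{lln}
Z_1^TAZ_1-\tr A\cp0\quad\text{if }A\succeq0,\ \tr A\le1,\ \|A\|\to0.
\end{equation}
Indeed, the off-diagonal part has variance at most $2\tr A^2$, and the diagonal part is handled by truncation.

\begin{lemma}\label{shift}
Let $\eta_{a,b}(y)=\int_0^a\int_0^b\rho'(y+s+t)\,dt\,ds$. Then
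\[
\frac{f(x-a)f(x-b)}{f(x)}=f(y)e^{\eta_{a,b}(y)},\qquad y=x-a-b,
\]
and $\log\int fe^{\eta_{a,b}}=\FI ab+O(a^4+b^4)$, uniformly in $a,b$.
\end{lemma}
\noindent{\it Proof.} The identity follows from $(\log f)''=-\rho'$. The function $j(t)=E\rho'(Z_{11}+t)$ is even. Its derivative $\int\rho''(y)f(y-t)dy$ is Lipschitz, since $f'$ is integrable. Thus $j(t)=\FI+O(t^2)$ and $\int f\eta_{a,b}=\FI ab+O(a^4+b^4)$. Since $|\eta_{a,b}|\le C|ab|$, Jensen's inequality and Hoeffding's lemma finish the proof. \hfill$\Box$

\medskip
Let $a=(a_1,\dots,a_n)^T$ be nonrandom, with $\|a\|=1$ and $\max|a_i|\to0$. For odd $h,g\in L^2(f)$, define
\[
M_{ij}=h(Z_i)^T\Omega g(Z_j),\quad K_{ij}=M_{ij}+M_{ji},\quad
S(h,g)=\frac1{\sqrt2}\sum_{i\ne j}a_ia_jM_{ij},
\]
and $\sigma^2(h,g)=(\|h\|^2\|g\|^2+\langle h,g\rangle^2)/2$. The key property is
\begin{equation}\label{key}
E\big|E(M_{12}K_{34}\mid G)\big|\to0\quad\text{for all }h,g\in\mathcal C\text{ with }\langle h,\id\rangle=0.
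\end{equation}

\begin{lemma}\label{clt}
$S(h,g)\cd N(0,\sigma^2(h,g))$. If (\ref{key}) holds and $\langle h,\id\rangle=0$, then also
\[
E(e^{itS(h,g)}\mid G)\cp e^{-t^2\sigma^2(h,g)/2}\quad\text{for every }t.
\]
\end{lemma}
\noindent{\it Proof.} $S$ is bilinear and $ES(h,g)^2\le\|h\|^2\|g\|^2$. By density we may take $h,g\in\mathcal C$, retaining $\langle h,\id\rangle=0$ when it is assumed. Khintchine's inequality, applied twice, then bounds every moment of $M_{12}$ uniformly in $n$.

Let $A_{ij}=2^{-3/2}a_ia_jK_{ij}$ for $i\ne j$, and $A_{ii}=0$. Separating the terms with repeated indices gives
\[
\var\|A\|_F^2\le C\max a_i^2,\qquad E\tr A^4\le C\tr\Omega^4+C\max a_i^2 .
\]
Hence $2\|A\|_F^2\cp\sigma^2$ and $\|A\|\cp0$. Multiplying the rows of $Z$ by independent signs $\varepsilon_i$ preserves its law and turns $S$ into $\varepsilon^TA\varepsilon$. The first claim follows from (R1), applied conditionally.

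For the second claim, let $Z'$ be a conditionally independent copy of $Z$ given $G$, with corresponding $A'$ and $S'$. By (\ref{key}), exchangeability of rows and the moment bounds,
\[
E\{\tr(AA')\}^2\le E\{E(K_{12}K_{34}\mid G)\}^2+C\max a_i^2\to0.
\]
A change of row signs acts bijectively on $G$. So applying the same signs to $Z$ and $Z'$ preserves their joint law. Now (R1), applied to $A-A'$, gives $S-S'\cd N(0,2\sigma^2)$. Therefore
\[
E|E(e^{itS}\mid G)|^2=Ee^{it(S-S')}\to e^{-t^2\sigma^2}=\lim|Ee^{itS}|^2 ,
\]
and the variance of $E(e^{itS}\mid G)$ tends to zero. \hfill$\Box$

\begin{lemma}\label{lan}
Let $\mu\sim N(0,\sqrt2t_n\Omega)$ be independent of $Z$, with $t_n\to t\in(0,\infty)$. After conditioning $\mu$ on a suitable event of probability tending to one, the likelihood ratio $L_n$ of $Z+a\mu^T$ with respect to $Z$ is bounded in $L^2$, and under the law of $Z$,
\[
L_n-\exp\{tS(\rho,\rho)-t^2\FI^2/2\}\cp0.
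\]
\end{lemma}
\noindent{\it Proof.} Both $\sum_{i,k}(a_i\mu_k)^4$ and $|\mu^T\Omega\mu-\sqrt2t|$ tend to zero in mean. Condition on both being at most $\epsilon_n$, where $\epsilon_n\to0$ slowly. By Lemma \ref{shift}, with $\mu,\mu'$ independent and unconditioned,
\[
EL_n^2\le(1+o(1))Ee^{\FI\mu^T\mu'}=(1+o(1))\det(\I-2\FI^2t_n^2\Omega^2)^{-1/2}\to e^{t^2\FI^2}.
\]

Fix $\mu$ in the conditioning event and write $\rho(Z_i+a_i\mu)=\rho(Z_i)+d_i+b_i$, where $b_i$ is the mean. The $d_{ik}$ are independent and centered, with variances tending to zero uniformly. Taylor's formula gives $\sum_i\|b_i-\FI a_i\mu\|^2\to0$, so $\sum_ib_i^T\Omega b_i=O(1)$.

Expand $S(\rho,\rho)$ at the shifted data. The centered quadratic terms involving the $d_i$ have variance $o(1)$. The terms linear in the $b_i$ have variance $O(\|\Omega\|)$. The constant term tends to $t\FI^2$. So the statistic tends to $N(t\FI^2,\FI^2)$ under the mixture, and to $N(0,\FI^2)$ under the null.

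Consequently, for bounded continuous $F$ and $N\sim N(0,\FI^2)$, expanding the square gives
\[
\limsup E\{L_n-F(S(\rho,\rho))\}^2\le E\{e^{tN-t^2\FI^2/2}-F(N)\}^2.
\]
Letting $F$ run through truncations of the exponential proves the lemma. \hfill$\Box$

\subsection{Proof of Theorem 1}
Let $Y_i=R_i\Gamma Z_i$ and $\xi_i^0=w(R_i^2)Y_i$. Condition on the scales and apply Lemma \ref{clt} with $a_i\propto R_iw(R_i^2)$. This shows that the statistic formed from the $\xi_i^0$ tends to $N(0,1)$.

Suppose $\tau_n\to\tau<\infty$, so that $\|\theta\|^2=O(1/n)$. By (\ref{lln}), the bounded variables $\delta_i=w(\|X_i\|^2/\tr\Sigma)-w(R_i^2)$ tend to zero in probability. By symmetry of $Y_1$,
\[
b:=E\xi_1=\theta\,Ew\Big(\frac{\|X_1\|^2}{\tr\Sigma}\Big)
+E\,Y_1\Big\{w\Big(\frac{\|X_1\|^2}{\tr\Sigma}\Big)-w\Big(\frac{\|Y_1\|^2+\|\theta\|^2}{\tr\Sigma}\Big)\Big\}.
\]
The last term has norm at most $C\|\Sigma\|\|\theta\|/\tr\Sigma$. Thus $b=\theta Ew(R^2)+o(\|\theta\|)$.

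The centered vector $d_i=\xi_i-\xi_i^0-b$ differs from $\delta_iY_i$ by at most $C\|\theta\|$ in norm. The variables $(Y_1^TY_2)^2$ are uniformly integrable, since truncating the factors approximates $Z_1^T\Omega Z_2$ uniformly in $L^2$ by variables with bounded fourth moments. Hence $E(d_1^T\xi_2^0)^2+E(d_1^Td_2)^2\to0$, and the centered quadratic terms of $T_w$ involving the $d_i$ are negligible. The terms linear in $b$ have variance $O(n\|\Sigma\|\|\theta\|^2+n\|\theta\|^4)=o(1)$. The constant term tends to $e(w)\tau$.

Finally, for any $\theta$, $T_1$ has mean $(1-1/n)e(1)\tau_n$ and variance $O(1+\|\Sigma\|\tau_n)$. This proves the second assertion. \hfill$\Box$

\subsection{Proof of Theorem 2}
We first deduce the theorem from (\ref{key}). That property is verified in the next two subsections.

For the lower bound, reject when $T_{w_\epsilon}>z_\alpha+\epsilon$ or $T_1>A$, with $A$ so large that the limiting level is below $\alpha$. Theorem 1 applies along any sequence of orientations and shifts. Passing to subsequences on which $\tau_n$ converges in $[\tau,\infty]$ gives $\liminf\beta_n(\tau)\ge\Phi\{-z_\alpha-\epsilon+e(w_\epsilon)\tau\}$. Now let $\epsilon\to0$.

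For the upper bound, let $\psi_n$ be invariant and $\theta\sim\pi_\tau$. Condition on the scales, and put
\[
a_i=\frac{R_i^{-1}}{(\sum_jR_j^{-2})^{1/2}},\qquad t_n=\frac\tau n\sum_jR_j^{-2}.
\]
Almost surely, $\max a_i\to0$ and $t_n\to t=\tau E(R^{-2})$. We can write $X_i/R_i=\Gamma(Z_i+a_i\mu)$ with $\mu\sim N(0,\sqrt2t_n\Omega)$. An invariant test depends only on the inner products of the observations. Its conditional average power is therefore $E\{\psi_n(G)L_n\}+o(1)$.

Let $h=\rho-\id$ and $g=\id+h/2$. Then $\langle h,\id\rangle=0$ and
\[
S(\rho,\rho)=S(\id,\id)+2S(h,g),\qquad4\sigma^2(h,g)=\FI^2-1.
\]
The variable $S(\id,\id)$ is a function of $G$. By Lemma \ref{clt}, every subsequential limit $(\psi,S_0,T)$ of $(\psi_n,S(\id,\id),2S(h,g))$ has $S_0\sim N(0,1)$, and $T\sim N(0,\FI^2-1)$ independent of $(\psi,S_0)$. Lemma \ref{lan} and the Neyman--Pearson lemma give, along that subsequence,
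\[
E(\psi_nL_n)\to E\,\psi e^{t(S_0+T)-t^2\FI^2/2}=E\,\psi e^{tS_0-t^2/2}\le\Phi\{\Phi^{-1}(E\psi)+t\}.
\]
The function $x\mapsto\Phi\{\Phi^{-1}(x)+t\}$ is continuous, increasing and concave on $[0,1]$. Averaging over the scales therefore yields
\begin{equation}\label{avg}
\limsup\int E_{\theta,\Gamma}\psi_n\,\pi_\tau(d\theta)\le\Phi(-z_\alpha+t).
\end{equation}
Averaging an arbitrary test over the orthogonal group makes it invariant, keeps its level at most $\alpha$, and does not decrease its minimum power. Apply (\ref{avg}) with $\tau'>\tau$ and let $\tau'\downarrow\tau$. This gives the upper bound on $\beta_n(\tau)$.

For the last assertion, write $\theta=\Gamma\mu/\sqrt n$ with $\mu\sim N(0,\sqrt2\tau\Omega)$. Differentiating the density of the shifted factors shows that the power of any test is Lipschitz in $\mu$, with constant $\{\FI E(R^{-2})\}^{1/2}$. By the Gaussian Poincar\'e inequality, its variance under $\pi_\tau$ is $O(\|\Omega\|)\to0$. Together with (\ref{avg}), this proves the assertion.

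\subsection{Proof of (\ref{key}) under (C3)}
We integrate by parts along the level sets of $G$. The idea is related to the variational formula of Ball, Barthe and Naor (2003) for the Fisher information of a marginal.

Condition on $Z_2,\dots,Z_n$. Write $\zeta=Z_1$ and $c=\Omega g(Z_2)$, and let $P$ be the orthogonal projection on the span of $\Omega Z_2,\dots,\Omega Z_n$. Then $G$ is a function of $(P\zeta,\zeta^T\Omega\zeta)$. For a vector field $V(\zeta)$ that is bounded together with its first two derivatives, put $\delta V=\rho(\zeta)^TV-\mathrm{div}\,V$. Integration by parts gives $E(F\,\delta V)=E(V^T\nabla F)$ and
\begin{equation}\label{div}
E(\delta V)^2=E\sum_k\rho'(\zeta_k)V_k^2+E\tr\{(\nabla V)^2\}\le CE(\|V\|^2+\|\nabla V\|_F^2).
\end{equation}

Let $H(x)=f(x)^{-1}\int_x^\infty hf$. This function is even and compactly supported, $\rho H-H'=h$, and $\int Hf=\langle h,\id\rangle=0$. The field $W$ with coordinates $c_kH(\zeta_k)$ satisfies $\delta W=M_{12}$.

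Put $b=(\I-P)\Omega\zeta$. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Set
\[
V=\chi(\|b\|)\Big(W-PW-\frac{b^TW}{\|b\|^2}\,b\Big).
\]
Then $PV=0$ and $V^T\Omega\zeta=0$. So $V$ is orthogonal to the gradient of every smooth function of $(P\zeta,\zeta^T\Omega\zeta)$, and $\delta V$ has conditional mean zero given these variables.

For $N=W-V$, the product rule and the bounds $\|\nabla b\|\le\|\Omega\|$, $\|\nabla b\|_F\le1$ give
\begin{align*}
\|N\|^2+\|\nabla N\|_F^2\le C\Big\{&\|c\|^2\big(1_{\{\|b\|<1/2\}}+\|\Omega\|^2\big)+(b^TW)^2\\
&+\|PW\|^2+\sum_kc_k^2P_{kk}+\max_kc_k^2\Big\}.
\end{align*}
We show that each term has expectation $o(1)$.

First, $E\|c\|^2\le C$ and $\tr\{\Omega(\I-P)\Omega\}\ge1-n\|\Omega\|^2\to1$. By (\ref{lln}), the conditional probability of $\|b\|<1/2$ tends to zero uniformly. Next, $\zeta_k$, $H(\zeta_k)$ and $\zeta_kH(\zeta_k)$ are all centered. So, conditionally,
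\[
E(b^TW)^2\le C\|\Omega\|^2\|c\|^2,\qquad E\|PW\|^2\le C\sum_kc_k^2P_{kk}.
\]
Finally, both $\sum_kc_k^2P_{kk}$ and $\max_kc_k^2$ are at most $(n\sum_kc_k^4)^{1/2}$, and
\[
nE\sum_kc_k^4\le Cn\sum_k(\Omega^2)_{kk}^2\le Cn\|\Omega\|^2\to0.
\]
By (\ref{div}), $E(M_{12}\mid G,Z_2,\dots,Z_n)\to0$ in $L^2$. Since $K_{34}$ is a function of the conditioned rows and is bounded in $L^2$, (\ref{key}) follows. \hfill$\Box$

\subsection{Proof of (\ref{key}) under (C4)}
We treat one column of $Z$ at a time, as in the cavity method of statistical physics. We then use a conditional second moment bound, a standard tool in minimax testing (Ingster and Suslina, 2003).

Here $\Omega=\diag(\lambda_1,\dots,\lambda_p)$, and every $\lambda_k$ is of order $p^{-1/2}$. Adding rows to $Z$ can only increase the left side of (\ref{key}). We may therefore take $n=\lfloor\gamma p\rfloor$, where $\gamma>0$ and $\bar m>m_4$ are fixed with
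\begin{equation}\label{gap}
\gamma(1+\kappa^3\FI^2\bar m)<1.
\end{equation}
In particular, $\gamma<1/2$ and $n\bar m\le p$. All estimates below are uniform in the column index $k$.

\medskip\noindent{\it Step 1: hiding a column.}
Let $z$ be column $k$ of $Z$, and let $Y$ be the remaining $n\times d$ matrix, $d=p-1$. Put $\Lambda=\diag(\lambda_l/\lambda_k:l\ne k)$. Given $Z$, draw $v$ uniformly from the unit sphere of $\ker Y$, independently for different $k$. Define
\[
u=\frac{\Lambda^{-1}v}{(v^T\Lambda^{-1}v)^{1/2}},\qquad B=Y+zu^T.
\]
Then $\|u\|^2\le\kappa$ and $|u_l|\le C|v_l|$. Since $Y\Lambda u=0$ and $u^T\Lambda u=1$,
\[
\lambda_kB\Lambda B^T=\lambda_k(Y\Lambda Y^T+zz^T)=G.
\]
Thus $G$ is a function of $B$.

Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^d$. Consider two measures on $\{(Y,v):Yv=0,\|v\|=1\}$. The first is $\det(YY^T)^{-1/2}dY$ followed by a uniform $v$ in $\ker Y$. The second is $\sigma(dv)$ followed by Lebesgue measure on $(v^\perp)^n$. Both are invariant under rotations of $\mathbb R^d$, which act transitively on the pairs with a given nonsingular $A=YY^T$. By the Wishart Jacobian, both have $A$-marginal proportional to $(\det A)^{(d-n-2)/2}dA$. Hence the two measures are proportional.

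Put $\Delta=c_0(\det A)^{-1/2}$, where $1/c_0$ is the value of $E(\det A)^{-1/2}$ for standard normal entries. The normal case identifies the constant of proportionality. The map $(y,s)\mapsto y+su$ from $v^\perp\times\mathbb R$ to $\mathbb R^d$ has Jacobian $u^Tv$. So the law of $(v,B)$, weighted by $\Delta$, is
\begin{equation}\label{law}
\sigma(dv)\prod_{i=1}^nq_v(B_i)\,dB_i,\qquad
q_v(b)=\frac{\sqrt{2\pi}}{u^Tv}f^{\otimes d}\big(b-s_v(b)u\big)f\big(s_v(b)\big),
\end{equation}
where $s_v(b)=b^Tv/u^Tv$. Moreover, $z_i=s_v(B_i)$. The rows are now independent given the single vector $v$.

\medskip\noindent{\it Step 2: the weight $\Delta$ is nearly a function of $B$.}
Let $D=c_0\det(BB^T)^{-1/2}$ and $\omega=\Delta/D$, and let $\Pi$ be the projection on $\ker Y$. The matrix determinant lemma gives
\[
\omega^2=(1+u^TY^TA^{-1}z)^2+\|\Pi u\|^2z^TA^{-1}z\le C(1+z^TA^{-1}z).
\]
The vector $z$ is independent of $(Y,v)$. By (R3), $u^TY^TA^{-1}z\cp0$ and $z^TA^{-1}z\cp\gamma/(1-\gamma)$.

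Next, $\|\Pi u\|^2=v^T\Lambda^{-1}\Pi\Lambda^{-1}v/v^T\Lambda^{-1}v$. Each of these two quadratic forms has conditional variance $O(1/p)$ given $Y$. Replacing one row of $Y$ changes $\Pi$ by a matrix of rank at most two, so it changes their conditional means by $O(1/p)$. By the Efron--Stein inequality, both forms have variance $O(1/p)$.

The entry $(A^{-1})_{ii}$ is the inverse squared distance from row $i$ to the span of the other rows. With $j=d-n+1$, (R2) bounds the probability that this squared distance is below $tj$ by $(Ct)^{j/2}$. Hence $E(\tr A^{-1})^2\le C$ and $E\omega^4\le C$. It follows that there are constants $\bar\omega_k\in[1,C]$ with
\begin{equation}\label{omega}
E(\omega/\bar\omega_k-1)^2\to0.
\end{equation}

The Cauchy--Binet formula gives $E\det A=\prod_{j=d-n+1}^dj$. For normal entries, $\det A$ is a product of independent $\chi^2_j$ variables over the same range. Thus
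\begin{equation}\label{det}
E\Delta^{-2}\le\prod_{j=d-n+1}^d\frac j{j-2}\le C,\qquad ED^{-1}=E(\omega/\Delta)\le C.
\end{equation}

\medskip\noindent{\it Step 3: truncation.}
Let $x_i=\epsilon\lceil|z_i|/\epsilon\rceil$, with $\epsilon$ so small that $Ex_1^4<\bar m$. Take a Lipschitz function $\chi$ with values in $[0,1]$, equal to one near $Ex_1^4$ and to zero on $[\bar m,\infty)$. Fix a large $L$, and let $F_L$ denote truncation to $[-L,L]$. Define
\begin{align*}
K^B&=\sum_{l\ne k}\lambda_l\{h(B_{3l})g(B_{4l})+g(B_{3l})h(B_{4l})\},\\
\mathcal V&=\Big\{v:\sum_lv_l^4\le L/p\Big\},\\
W_k&=\frac{\omega}{\bar\omega_k}\,F_L(K^B)\,1_{\{D\ge1/L\}}\,1_{\{v\in\mathcal V\}}\,\chi\Big(\frac1n\sum_{i=1}^nx_i^4\Big).
\end{align*}

By Taylor's formula,
\[
K^B-K_{34}=z_3u^Tc_3+z_4u^Tc_4+O\{p^{-1/2}(1+z_3^2+z_4^2)\},
\]
where $c_3,c_4$ have bounded norm and depend only on $Y$. As $v$ is uniform on a sphere of dimension of order $p$, we get $K^B-K_{34}\cp0$ and $E\sum_lv_l^4\le C/p$. By this bound and (\ref{det}), each indicator in $W_k$ vanishes with probability $O(1/L)$. Also $\chi=1$ with probability tending to one. Using (\ref{omega}) and $EK_{34}^4\le C$, we obtain
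\[
\limsup\max_kE(W_k-K_{34})^2\le CL^{-1/2}.
\]

Consider the $n\times n$ matrix $\mathcal E=h(Z)\,\diag\{\lambda_k(K_{34}-W_k)\}\,g(Z)^T$. The entries of $h(Z)$ are independent, centered and bounded, so $E\|h(Z)\|^2\le Cp$ (Vershynin, 2018, Section 4.4). The entries $\mathcal E_{ij}$ with distinct $i,j\notin\{3,4\}$ have the same law. Therefore
\[
E|\mathcal E_{12}|\le\frac CnE\|\mathcal E\|_F
\le\frac Cn\sqrt p\,\Big\{n\sum_k\lambda_k^2E(K_{34}-W_k)^2\Big\}^{1/2}\le CL^{-1/4}+o(1),
\]
with $C$ independent of $L$. Now
\[
M_{12}K_{34}=\mathcal E_{12}+\sum_k\lambda_kW_kh(Z_{1k})g(Z_{2k}),\qquad\sum_k\lambda_k\le\sqrt p .
\]
So it suffices to prove that, for fixed $L$ and uniformly over functions $|\psi|\le1$,
\begin{equation}\label{goal}
E\{\psi(G)W_kh(z_1)g(z_2)\}=O(p^{-3/4}).
\end{equation}
From here on, constants may depend on $L$.

\medskip\noindent{\it Step 4: a second moment.}
The variables $x_1,x_2$ are bounded when $h(z_1)g(z_2)\ne0$. We may thus delete them from the argument of $\chi$, at a cost of $O(1/n)$ in (\ref{goal}). Apart from $\chi$ and $1_{\{v\in\mathcal V\}}$, the variable $\psi(G)W_k$ is $\Delta$ times a function of $B$ bounded by $L^2$.

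Decompose according to the values of $x_3,\dots,x_n$. Only values with $\sum_{i\ge3}x_i^4\le n\bar m$ contribute. Put $e_1=h$ and $e_2=g$. For $i\ge3$, let $e_i$ be the indicator of $\{s:x_i-\epsilon<|s|\le x_i\}$ divided by its probability under $f$. By (\ref{law}), it is enough to bound, uniformly in these values,
\[
J=\int\Big|\int_{\mathcal V}\prod_{i=1}^ne_i(s_v(B_i))q_v(B_i)\,\sigma(dv)\Big|\,dB.
\]

Apply the Cauchy--Schwarz inequality with reference density $\prod_if^{\otimes d}(B_i)$. This introduces a second vector $v'$, with its associated $u'$. In each row, integrate first over the set $\{b:s_v(b)=s,\ s_{v'}(b)=s'\}$, and use Lemma \ref{shift} with $y=b-su-s'u'$. The result is
\begin{equation}\label{second}
J^2\le\int_{\mathcal V}\int_{\mathcal V}\prod_{i=1}^nE\{e_i(s)e_i(s')\mathcal K(s,s')\}\,\sigma(dv)\sigma(dv'),
\end{equation}
where $s,s'$ are independent with density $f$, and
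\begin{equation}\label{kernel}
\mathcal K(s,s')=2\pi\exp\Big\{\FI ss'u^Tu'+O\Big(\frac{s^4+s'^4}p\Big)\Big\}\;\tilde q(-s'v^Tu',-su^Tv').
\end{equation}
Here $\tilde q$ is the density of $(y^Tv,y^Tv')$ when the $y_l$ are independent with densities $f_l\propto f\exp(\eta_{su_l,s'u_l'})$. For $v'\ne\pm v$, the slice integral defining $\tilde q$ is continuous, because the $f_l$ are bounded and continuous.

\medskip\noindent{\it Step 5: a local limit estimate.}
Let $r=v^Tv'$, and suppose $|s|,|s'|\le x$ with $1\le x^4\le p$. Put $\ell_l^2=v_l^2+v_l'^2$. Then $\sum_l\ell_l^4\le C/p$ and $x^2\ell_l^2\le C$. Hence the $f_l$ and their Fisher informations are uniformly bounded. By (R2),
\begin{equation}\label{crude}
2\pi\tilde q\le C_1(1-r^2)^{-1/2}.
\end{equation}
Let $\phi_r$ be the standard bivariate normal density with correlation $r$. We claim that, for fixed $\delta>0$ and large $p$,
\begin{equation}\label{llt}
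\sup|\tilde q-\phi_r|\le C_\delta x^4/p\qquad\text{if }|r|\le1-\delta.
\end{equation}

Since $\rho'$ is bounded, even and Lipschitz, $f_l/f-1$ is $O(x^2\ell_l^2)$ and its odd part is $O(x^3\ell_l^3)$. Let $\varphi_l$ be the characteristic function of $f_l$. For $\xi\in\mathbb R^2$ and $t_l=\xi_1v_l+\xi_2v_l'$, it follows that
\begin{align*}
|\varphi_l(t_l)-e^{-t_l^2/2}|&\le C(t_l^4+x^2\ell_l^2t_l^2+x^3\ell_l^3|t_l|)\\
&\le Cx^4\ell_l^4(1+\|\xi\|)^4.
\end{align*}
With $\vartheta=\arg\varphi_l(t)$, integration by parts gives
\[
t^2|\varphi_l(t)|^2=\Big\{\int f_l'(y)\sin(ty-\vartheta)\,dy\Big\}^2\le C(1-|\varphi_l(t)|^2).
\]
So both $|\varphi_l(t)|$ and $e^{-t^2/2}$ are at most $(1+ct^2)^{-1/2}$.

We have $\sum_jt_j^2\ge\delta\|\xi\|^2$, and $\max_jt_j^2\le\delta\|\xi\|^2/9$ for large $p$. Concavity of the logarithm then gives
\[
\prod_{j\ne l}(1+ct_j^2)^{-1/2}\le(1+c\delta\|\xi\|^2/9)^{-4}.
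\]
A telescoping sum bounds $|\prod_l\varphi_l(t_l)-\prod_le^{-t_l^2/2}|$ by $C_\delta x^4p^{-1}(1+\|\xi\|)^{-4}$. Fourier inversion proves (\ref{llt}).

\medskip\noindent{\it Step 6: conclusion.}
Fix $v$. Let $\bar r$ be the largest absolute inner product of $v'$ with the four unit vectors in the directions $v$, $u$, $\Lambda^{-1}v$ and $\Lambda^{-1}u$. By the definition of $u'$,
\[
|r|\le\bar r,\qquad|u^Tv'|+|v^Tu'|\le C\bar r,\qquad|u^Tu'|\le\kappa^{3/2}\bar r.
\]

Suppose first that $|r|\le1-\delta$. For bounded $s,s'$, (\ref{kernel}) and (\ref{llt}) give
\[
\mathcal K(s,s')=1+\FI ss'u^Tu'+O(\bar r^2+1/p).
\]
Since $g$ is odd, factor $i=2$ in (\ref{second}) is $O(\bar r+1/p)$. Since $h$ is odd and $\langle h,\id\rangle=0$, factor $i=1$ is $O(\bar r^2+1/p)$. For $i\ge3$ the function $e_i$ is even. Using $\cosh t\le e^{t^2/2}$, we bound factor $i$ by
\[
(1-r^2)^{-1/2}\exp\{\kappa^3\FI^2x_i^4\bar r^2/2+C_\delta(1+x_i^4)/p\}.
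\]
Put $N=n(1+\kappa^3\FI^2\bar m)$. As $e^{\bar r^2}\le(1-\bar r^2)^{-1}$, the integrand in (\ref{second}) is at most
\[
C_\delta(\bar r+p^{-1/2})^3(1-\bar r^2)^{-N/2}
\]
in absolute value. If $|r|>1-\delta$, we use (\ref{crude}) instead and obtain the bound $CC_1^n(1-\bar r^2)^{-N/2}$.

Each of the four inner products has density at most $C\sqrt p\,(1-t^2)^{(d-3)/2}$. By (\ref{gap}), $(d-3-N)/2\ge cp$ for large $p$. Hence
\[
J^2\le C_\delta\sqrt p\int_0^1(t+p^{-1/2})^3(1-t^2)^{cp}\,dt+C\sqrt p\;C_1^n(2\delta)^{cp}.
\]
Neither $C_1$ nor $c$ depends on $\delta$. For a small fixed $\delta$, the second term is exponentially small and the first is $O(p^{-3/2})$. This proves (\ref{goal}), and completes the proofs of (\ref{key}) and Theorem 2. \hfill$\Box$

\subsection{Proof of Theorem 3}
Lemma \ref{lan} with $a_i=n^{-1/2}$ and $t=\tau'>\tau$, together with the Neyman--Pearson lemma, gives $\limsup\beta_n(\tau)\le\Phi(-z_\alpha+\FI\tau')$. Letting $\tau'\downarrow\tau$ gives the upper bound.

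For normal $f$, the lower bound follows from Theorem 1. So assume that $f$ is not normal. As in the proof of Theorem 2, we may add the rejection region $\{T_1>A\}$. It therefore suffices to treat sequences with $\tau_n(\theta)\to\tau'\in[0,\infty)$. Write $\Gamma$ for the true loading matrix, which the construction does not use. Then $\|\Gamma^{-1}\theta\|^2=O(\sqrt p/n)\to0$.

\medskip\noindent{\it A contrast.}
Let $\varphi$ be the characteristic function of $f$, and choose $t_1>0$ with $\varphi>0$ on $[0,t_1]$. Put $\eta(t)=-t^{-2}\log\varphi(t)-1/2$ and $\eta(0)=0$. This function is continuous and even. It does not vanish identically on $[0,t_1]$, since the normal law is determined by its moments. Let $t_0$ be the smallest maximizer of $|\eta|$ on $[0,t_1]$. For a unit vector $u$,
\[
E\cos(t_0u^TZ_1)=\exp\Big\{-t_0^2/2-t_0^2\sum_ku_k^2\eta(t_0u_k)\Big\}.
\]
If $\max|u_k|\le1-\delta$, the sum has absolute value at most $\max_{[0,(1-\delta)t_0]}|\eta|<|\eta(t_0)|$. Thus, uniformly in $p$, this expectation can be close to $\varphi(t_0)$ only if $u$ is close to a signed coordinate vector.

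\medskip\noindent{\it Estimating the loadings.}
By (R3) and a diagonal argument, we can choose $n_0=o(n)$ with $n_0/p\to\infty$ and $\|n_0^{-1}\sum_{i\le n_0}Z_iZ_i^T-\I\|\cp0$. Let $\hat\Sigma=n_0^{-1}\sum_{i\le n_0}X_iX_i^T$. Among square matrices with $\hat\Gamma\hat\Gamma^T=\hat\Sigma$, take a measurable minimizer of
\[
\max_k\Big|\frac1{n_0}\sum_{i\le n_0}\cos\{t_0(\hat\Gamma^{-1}X_i)_k\}-\varphi(t_0)\Big|.
\]

For every candidate, $Q=\hat\Gamma^{-1}\Gamma$ satisfies $\|Q^TQ-\I\|\cp0$. The candidate with $Q$ symmetric and positive definite has $\|Q-\I\|\cp0$. Symmetrization and contraction (Vershynin, 2018, Chapter 6) give
\[
E\sup_{\|u\|\le2}\Big|\frac1{n_0}\sum_{i\le n_0}\cos(t_0u^TZ_i)-E\cos(t_0u^TZ_1)\Big|\le C\sqrt{p/n_0}\to0.
\]
So the minimum tends to zero in probability. For the minimizer, the rows of $Q$ are then uniformly within $o_p(1)$ of signed coordinate vectors. Since $\|QQ^T-\I\|\cp0$, these vectors form a signed permutation matrix $\Pi$ with probability tending to one.

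\medskip\noindent{\it The test.}
Take $g\in\mathcal C$ with $\|g\|=1$. Put $\hat\Omega=\hat\Gamma^T\hat\Gamma$, $\xi_i=g(\hat\Gamma^{-1}X_i)$ and
\[
T=\frac1{n(2\tr\hat\Omega^2)^{1/2}}\sum_{i\ne j;\ i,j>n_0}\xi_i^T\hat\Omega\xi_j.
\]
Condition on the first $n_0$ observations, on an event of probability tending to one where the errors above are $o(1)$. Then $\tr\hat\Omega^2\to1$, and all eigenvalues of $\hat\Omega$ are of order $p^{-1/2}$.

With $\nu=\hat\Gamma^{-1}\theta$ we have $\xi_i=g(QZ_i+\nu)$ and $\|\nu\|\to0$. Symmetry, Taylor's formula and $\int g'f=\langle g,\rho\rangle$ give
\[
b:=E\xi_i=\langle g,\rho\rangle\nu+o(\|\nu\|),\qquad E\|\xi_i-g(\Pi Z_i)\|^2=o(p).
\]

The covariance matrix $\Xi$ of $\xi_i$ has bounded norm. To see this, let $F(\zeta)=u^Tg(Q\zeta+\nu)$ with $\|u\|=1$. Then $\|\nabla F\|\le C$ and $|\partial_l^2F|\le Cc_l$, where $c_l=\sum_k|u_k|Q_{kl}^2$ satisfies $\sum_lc_l^2\le C$. Apply the Efron--Stein inequality and expand in $\zeta_l$ about zero. This gives
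\[
\var F\le C\sum_l\{E(\partial_lF)^2+m_4c_l^2\}\le C.
\]

For any random vectors $U,V$ we have $\|\mathrm{cov}(U,V)\|_F^2\le E\|U\|^2\,\|\mathrm{cov}(V,V)\|$. Since $g(\Pi Z_i)$ has covariance $\I$, it follows that $\|\Xi-\I\|_F^2=o(p)$. The kernel $H_{ij}=(\xi_i-b)^T\hat\Omega(\xi_j-b)$ therefore has second moment $\tr\{(\hat\Omega\Xi)^2\}\to1$. Its cyclic moment in (R4) is $\tr\{(\hat\Omega\Xi)^4\}=O(1/p)$. Since $|H_{ij}|\le C\sqrt p$, its fourth moment is $O(p)=o(n)$.

By (R4), the centered quadratic part of $T$ tends to $N(0,1)$. The part linear in $b$ has variance $O(n\|\hat\Omega b\|^2)=o(1)$. Since $\nu^T\hat\Omega\nu=\|\theta\|^2$, the constant part tends to $\langle g,\rho\rangle^2\tau'$. Thus
\[
T\cd N(\langle g,\rho\rangle^2\tau',1).
\]
The supremum of $\langle g,\rho\rangle^2$ over unit vectors $g\in\mathcal C$ is $\FI$. Using the critical value $z_\alpha+\epsilon$ and letting $\epsilon\to0$ proves the lower bound. \hfill$\Box$

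\vspace{0.5cm}\noindent{\small\bf References}\footnotesize
\begin{description}
\item Auddy, A., Yuan, M. 2023. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
\item Bai, Z.D., Saranadasa, H. 1996. Effect of high dimension: by an example of a two sample problem. Statist. Sinica 6, 311--329.
\item Bai, Z.D., Yin, Y.Q. 1993. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. Ann. Probab. 21, 1275--1294.
\item Ball, K., Barthe, F., Naor, A. 2003. Entropy jumps in the presence of a spectral gap. Duke Math. J. 119, 41--63.
\item Barbier, J., Camilli, F., Ko, J., Okajima, K. 2024. On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974.
\item Bubeck, S., Ganguly, S. 2018. Entropic CLT and phase transition in high-dimensional Wishart matrices. Int. Math. Res. Not. 2018, 588--606.
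\item Chakraborty, A., Chaudhuri, P. 2017. Tests for high-dimensional data based on means, spatial signs and spatial ranks. Ann. Statist. 45, 771--799.
\item Chen, S.X., Qin, Y.L. 2010. A two-sample test for high-dimensional data with applications to gene-set testing. Ann. Statist. 38, 808--835.
\item de Jong, P. 1987. A central limit theorem for generalized quadratic forms. Probab. Theory Related Fields 75, 261--277.
\item Feng, L. 2015. Optimal sign test for high dimensional location parameters. arXiv:1506.08467.
\item Feng, L. 2018. Power comparison between high dimensional $t$-test, sign, and signed rank tests. arXiv:1812.10625.
\item Feng, L., Liu, B., Ma, Y. 2021. An inverse norm sign test of location parameter for high-dimensional data. J. Bus. Econom. Statist. 39, 807--815.
\item Hall, P. 1984. Central limit theorem for integrated square error of multivariate nonparametric density estimators. J. Multivariate Anal. 14, 1--16.
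\item Ingster, Yu.I., Suslina, I.A. 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.
\item Rudelson, M., Vershynin, R. 2015. Small ball probabilities for linear images of high-dimensional distributions. Int. Math. Res. Not. 2015, 9594--9617.
\item Vershynin, R. 2018. High-Dimensional Probability. Cambridge University Press.
\item Wang, L., Peng, B., Li, R. 2015. A high-dimensional nonparametric multivariate test for mean vector. J. Amer. Statist. Assoc. 110, 1658--1669.
\item Wang, P. 2026. When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.
\end{description}
\end{document}
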